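# On the Training Length Needed for Provable Length and Compositional Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja and Mansouri (2024) showed that risk minimization yields length and compositional generalization for recurrent models of limited capacity. For larger recurrent classes, they obtained an approximate guarantee that needs contractive dynamics and an unspecified training length. We give exact guarantees, with explicit training lengths, for unrestricted real weights. In the first part we treat structured classes with continuous tokens, where the optimal length is twice the state dimension. In the second part we prove our main result. For all recurrent models built from the usual smooth gates, including LSTMs, GRUs and deep selective state space models, a computable training length makes every risk minimizer correct on every sequence. This length is Ackermannian in the state dimension, and we show that such growth is necessary for vanilla RNNs with softplus, SiLU or GELU activations. For state space models with invertible dynamics, a tower of exponentials suffices.

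## 1. Introduction

A sequence model is trained on inputs of bounded length, and is then used on longer inputs and on new combinations of tokens. When does a perfect fit to the training distribution force it to be correct on these inputs?

Ahuja and Mansouri (2024) answer this question in two regimes. For state space models (SSMs) and recurrent neural networks (RNNs) whose matrices are square and invertible, they prove exact generalization from length two. For Lipschitz classes, they prove that a constrained learner generalizes approximately beyond some length $T_0$. Their argument gives no bound on $T_0$, and it covers SSMs and RNNs only under a contraction condition. We remove these restrictions on the weights and bound the training length from both sides. Below, $k$ is the state dimension.

**Hypothesis classes with structural assumptions**

- For analytic recurrent models that stay at rest on the zero token, the optimal training length is $2k$ (Theorem 1).
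- For sigmoid RNNs in which every neuron reads the input, it is also $2k$, with singular and rectangular matrices allowed. For a nondegenerate labeling network, length two suffices at equal width, and each extra learner neuron costs exactly one more token (Theorem 2). This contains the RNN theorem of Ahuja and Mansouri.

**General hypothesis classes**

- Our main result is Theorem 4. If one step of the model uses at most $S$ smooth gates, then training length $F_{2k+4}(8S^2)$ guarantees exact generalization, where $F_i$ is level $i$ of the fast-growing hierarchy. The bound is independent of the weights, the vocabulary and the labeling function.
- The level is optimal up to a constant factor. Vanilla RNNs with weights in $\{0,\pm\frac12,\pm1\}$ can require length $F_{\Omega(k)}(1)$ (Theorem 3).
- For invertible dynamics, which include multiblock SSMs, the upper bound falls to a tower of height $O(k)$.

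To our knowledge, these are the first computable training lengths for recurrent networks with transcendental activations and unrestricted real weights. Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 treat structured and general classes, and Section 6 lists limitations.

## 2. Related Works

**Length generalization.** Huang et al. (2025) prove length generalization in the limit for an idealized transformer learner. Izzo et al. (2025) give quantitative bounds for one and two layers, and Henry et al. (2026) treat deeper models at fixed precision. Chen et al. (2025) relate computable training lengths to the decidability of equivalence, and Yang et al. (2026) show that no computable length exists for C-RASP and the corresponding transformers. For ReLU RNNs, equivalence is undecidable (Chen et al., 2018). Marzouk and de la Higuera (2020) ask whether the undecidability of equivalence with finite-state machines persists for sigmoid and tanh networks.

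**Compositional generalization.** Dong and Ma (2023) and Wiedemer et al. (2023) study extrapolation to a product of marginal supports. With continuous tokens, we obtain such extrapolation from any support with an interior point, because our models are analytic.

**Equivalence of dynamical systems.** The length $2k$ is classical for linear systems (Ho and Kalman, 1966). Theorem 1 adapts a dimension argument that Sontag (1979) used for polynomial systems. Albertini and Sontag (1993) identify recurrent networks under nondegeneracy conditions. Theorem 2 combines the independence lemma of Sussmann (1992) with partition refinement in the style of Moore (1956).

The closest work to our main result concerns polynomial updates. Novikov and Yakovenko (1999) bound descending chains of algebraic varieties, and obtain a tower when the dynamics preserve dimension. Benedikt et al. (2017) prove that zeroness of polynomial automata is Ackermann-complete. We follow their strategy of counting components by dimension. Their degree bounds do not apply to our transcendental updates, so we use the theory of Pfaffian functions (Khovanskii, 1991). Stabilization of chains in that setting, without a bound, goes back to Tougeron (1991). Our lower bound takes the use of reset counters from Benedikt et al., and its potential function follows Schnoebelen (2010). The new step there is an exact simulation by a network with no multiplication gates.

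## 3. Length and Compositional Generalization: Definitions and Framework

Tokens lie in a set $\mathcal X\subseteq\mathbb R^n$. A *recurrent model* of dimension $k$ has an initial state $h_0\in\mathbb R^k$ and computes

$$h_t=\Gamma(h_{t-1},x_t),\qquad y_t=\omega(h_t,x_t)\in\mathbb R^m .$$

In a multiblock model, $h_t$ collects the states of all blocks. We identify a model with its map $x_{\le t}\mapsto y_t$.

**Learning via expected risk minimization.** As in Ahuja and Mansouri (2024), the labeling function $f$ belongs to the hypothesis class $\mathcal H$. The learner returns any $\tilde f\in\mathcal H$ that minimizes

$$R(\tilde f;T)=\sum_{t=1}^T\mathbb E\,\|\tilde f(X_{\le t})-f(X_{\le t})\|^2 .$$

**Definition 1.** The model $\tilde f$ *generalizes exactly* if $\tilde f=f$ on $\mathcal X^t$ for every $t\ge1$.

This implies both length generalization and compositional generalization, for every test distribution.

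**Definition 2.** Let $\tau(f,\tilde f)$ be the least length of a sequence on which $f$ and $\tilde f$ differ, and let it be $0$ if there is none. The *optimal training length* of $\mathcal H$ is $T^\star(\mathcal H)=\sup_{f,\tilde f\in\mathcal H}\tau(f,\tilde f)$.

**Assumption 1 (diversity).** One of the following holds.

- (a) $\mathcal X=\mathbb R^n$, all maps $\Gamma,\omega$ are real analytic, and $\mathsf{supp}(X_{\le T})$ has an interior point.
- (b) $\mathcal X$ is finite and $\mathsf{supp}(X_{\le T})=\mathcal X^T$.

**Lemma 1.** Under Assumption 1, $T\ge T^\star(\mathcal H)$ if and only if, for every $f\in\mathcal H$, every risk minimizer generalizes exactly.

*Proof.* A minimizer has zero risk, so it agrees with $f$ almost surely at each length $t\le T$. In case (b), it therefore agrees with $f$ on $\mathcal X^t$. In case (a), the difference vanishes on the support by continuity, and then on $\mathcal X^t$ by analyticity. Thus the minimizers are exactly the models with $\tau(f,\tilde f)=0$ or $\tau(f,\tilde f)>T$. ∎

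It therefore remains to bound $\tau$. Throughout, the two models have dimensions $k$ and $\tilde k$, and $K=k+\tilde k$. We write $s=(h,\tilde h)\in\mathbb R^K$ for the joint state and $\Gamma_x$ for the joint transition on token $x$.

*Illustrative example.* Take $h_0=0$, $h_t=h_{t-1}+1$ and $y_t=\mathrm{ReLU}(h_t-N)$. Or take $h_0=2^N$, $h_t=h_{t-1}/2$ and $y_t=\sin(\pi h_t)$. Each model first differs from the zero model at length $N+1$. Hence $T^\star$ can be infinite for a one-dimensional architecture of fixed size, even if it is analytic and contractive.

## 4. Structured Hypothesis Classes

In this section $\mathcal X=\mathbb R^n$.

### 4.1 State space models

**Assumption 2.** In every model, $\Gamma$ and $\omega$ are analytic and $\Gamma(h_0,0)=h_0$.

This covers multiblock SSMs with $h_0=0$ whose position-wise maps are analytic and fix the origin. It also covers bias-free tanh RNNs, GRUs and LSTMs with $h_0=0$. The position-wise maps can have any size.

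**Theorem 1.** Under Assumption 2, $\tau(f,\tilde f)\le k+\tilde k+1$. If the readouts depend only on the state, then $\tau(f,\tilde f)\le k+\tilde k$. For $k=\tilde k\ge2$, the latter bound is attained.

*Proof.* Let $\Phi_t:\mathbb R^{nt}\to\mathbb R^K$ map a sequence to the joint state it reaches, and let $\rho_t$ be the maximal rank of its Jacobian. Since $\Phi_{t+1}(0,x_{\le t})=\Phi_t(x_{\le t})$, we have $0=\rho_0\le\rho_1\le\dots\le K$. Fix $t\le K$ with $\rho_t=\rho_{t+1}$.

Let $I_u$ be the set of analytic $G:\mathbb R^K\to\mathbb R$ with $G\circ\Phi_u\equiv0$. The same identity gives $I_{u+1}\subseteq I_u$. We claim that $I_t=I_{t+1}$.

Choose a point $z$ where $\Phi_t$ has rank $\rho_t$. Then $\Phi_{t+1}$ has maximal rank at $(0,z)$. By the constant rank theorem, it maps a neighborhood of $(0,z)$ onto a manifold $N$ of dimension $\rho_t$. Near $z$, the map $\Phi_t=\Phi_{t+1}(0,\cdot)$ is a submersion into $N$. So any $G\in I_t$ vanishes on a neighborhood of $\Phi_t(z)$ in $N$. Therefore $G\circ\Phi_{t+1}$ vanishes on an open set, and hence everywhere. This proves the claim.

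Now $G\in I_{u+1}$ if and only if $G\circ\Gamma_x\in I_u$ for all $x$. By induction, $I_u=I_t$ for all $u\ge t$, so $I_K\subseteq I_u$ for every $u$. If the readouts depend only on the state and the models agree at length $K$, apply this inclusion to the coordinates of $\omega-\tilde\omega$. In general, use agreement at length $K+1$ and the functions $s\mapsto(\omega-\tilde\omega)(\Gamma_x(s),x)$.

For sharpness, take $n=1$ and $h_0=0$. Let $\sigma$ be the identity or tanh, and set

$$h^i_t=\sigma\big(x_t+\lambda_i h^{\pi(i)}_{t-1}\big),\qquad y_t=h^1_t. \tag{1}$$

Put $\lambda_i=1$ and $\pi(i)=i+1$ for $i<k$, and put $\lambda_k=2$. Let $\pi(k)=1$ in one model and $\pi(k)=2$ in the other. Unrolling gives

$$y_t=\sigma\big(x_t+\ell_1\sigma(x_{t-1}+\dots+\ell_{t-1}\sigma(x_1))\big),\qquad \ell_j=\lambda_{\pi^{j-1}(1)}.$$

The value $2$ occurs at $j=k,2k,\dots$ in the first model and at $j=k,2k-1,\dots$ in the second. So the coefficients first differ at $j=2k-1$, and the outputs first differ at length $2k$. ∎

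The SSM theorem of Ahuja and Mansouri has one block, $k=m=n$, and a readout that is a $C^1$ diffeomorphism. Theorem 1 asks for more smoothness, but needs neither invertibility nor equal dimensions, and allows any depth.

### 4.2 Vanilla recurrent neural networks

Here $\sigma$ is the logistic sigmoid. Since $\sigma(0)\ne0$, Theorem 1 does not apply.

**Assumption 3.** Every model has the form $h_0=0$, $h_t=\sigma(\Lambda h_{t-1}+Bx_t)$, $y_t=\sigma(Ah_t)$, and no row of $B$ is zero.

**Lemma 2 (Sussmann, 1992).** Suppose the pairs $(b_i,c_i)\in(\mathbb R^n\setminus\{0\})\times\mathbb R$ are distinct up to sign. Then the constant $1$ and the functions $x\mapsto\sigma(b_i^\top x+c_i)$ are linearly independent.

Appendix A.1 includes a proof.

**Theorem 2.** Under Assumption 3:

- (a) $\tau(f,\tilde f)\le k+\tilde k$, and this is attained for $k=\tilde k\ge2$.
- (b) Suppose that in $f$ the rows of $B$ are distinct up to sign and no column of $A$ is zero. Then $\tau(f,\tilde f)\le\max(\tilde k-k,0)+2$, and this is attained for all $\tilde k\ge k$.

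*Proof.* Stack the two networks into one with $K$ neurons, and denote the rows of its matrices by $\Lambda_i$ and $B_i$. Put $C=[A,-\tilde A]$. Let $L_t$ be the affine hull of the joint states reachable at time $t$, so $L_0=\{0\}$. The models agree at length $t$ exactly when $C$ vanishes on $L_t$.

For $t\ge1$, write $i\sim_t j$ if there is a sign $\varepsilon_{ij}$ such that

$$B_i=\varepsilon_{ij}B_j\qquad\text{and}\qquad \Lambda_is=\varepsilon_{ij}\Lambda_js\ \text{ for all }s\in L_{t-1}.$$

The sign is determined by $B$, because its rows are nonzero. Let $q_t$ be the number of equivalence classes. We claim that

$$L_t=\big\{s:\ s_i-\tfrac12=\varepsilon_{ij}\big(s_j-\tfrac12\big)\text{ whenever }i\sim_tj\big\}. \tag{2}$$

The inclusion $\subseteq$ follows from $\sigma(-z)=1-\sigma(z)$. For the converse, consider inequivalent $i,j$ with $B_i=\varepsilon B_j$. Then $(\Lambda_i-\varepsilon\Lambda_j)s_{t-1}$ is a nonzero analytic function of $x_{<t}$. Choose $x_{<t}$ at which all these finitely many functions are nonzero. The pairs $(B_i,\Lambda_is_{t-1})$, one from each class, are then distinct up to sign. By Lemma 2, as $x_t$ varies the corresponding $q_t$ coordinates of $s_t$ satisfy no affine relation. Hence $\dim L_t\ge q_t$, which proves (2).

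The relation $\sim_1$ only compares rows of $B$, so $\sim_2$ refines it and $L_1\subseteq L_2$. Whenever $L_{t-1}\subseteq L_t$, the relation $\sim_{t+1}$ refines $\sim_t$, and (2) gives $L_t\subseteq L_{t+1}$. Also, $L_t$ determines $L_{t+1}$. Thus the chain $L_1\subseteq L_2\subseteq\cdots$ is constant from the first $t$ with $q_t=q_{t+1}$.

(a) Since $1\le q_t\le K$, every $L_t$ with $t\ge1$ lies in $L_K$. This gives the bound. Example (1), with the sigmoid as activation and readout, attains it.

(b) Let $T=\max(\tilde k-k,0)+2$ and suppose $C$ vanishes on $L_T$. The neurons of $f$ lie in different classes, so $q_1\ge k$. A class of $\sim_T$ without a neuron of $\tilde f$ would be a single neuron $i$ of $f$. By (2), column $i$ of $A$ would then be zero. Hence $k\le q_1\le q_T\le\tilde k$. It follows that $q_t=q_{t+1}$ for some $t<T$, and $C$ vanishes on every $L_u$ with $u\ge 1$.

For sharpness, let $f$ have neurons $h_t^i=\sigma(ix_t+h^i_{t-1})$ and $A=(1,\dots,1)$. In $\tilde f$, replace neuron 1 by a chain of the form (1) with $d=\tilde k-k+1$ neurons, weights $1,\dots,1,2$, and $\pi(d)=d$. The outputs first differ at length $d+1$. ∎

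If $A$ and $B$ are square and invertible, part (b) applies with $k=\tilde k$ and gives $T=2$. This recovers the RNN theorem of Ahuja and Mansouri, without any condition on $\Lambda$.

**Neurons that ignore the input.** The condition on $B$ cannot be dropped. Every Boolean function of two bits $a,b$ is a linear combination of $\sigma(0),\sigma(a),\sigma(b),\sigma(a+b)$. So a network with $B=0$ and four neurons per bit can run the counter

$$c_0\leftarrow1,\qquad b_i\leftarrow b_i\oplus c_i,\qquad c_{i+1}\leftarrow b_i\wedge c_i\qquad(0\le i<d)$$

from the zero state. The bit $c_{i+1}$ fires once for every two firings of $c_i$. Hence $c_d$ first fires after time $2^d$, and $T^\star\ge2^d$ at width $8d+4$. The next section covers such networks as well.

## 5. General Hypothesis Classes

We now allow discrete tokens and drop Assumptions 2 and 3. Superscripts on functions denote iteration. The fast-growing hierarchy is

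$$F_0(x)=x+1,\qquad F_{i+1}(x)=F_i^{\,x+1}(x).$$

Each $F_i$ is nondecreasing and satisfies $F_i(x)>x$. The function $d\mapsto F_d(1)$ grows like the Ackermann function and has no primitive recursive upper bound. We write $\exp_j$ for the $j$-fold iterate of $x\mapsto2^x$, so that $F_3(x)\ge\exp_{x+1}(x)$.

### 5.1 Finite Hypothesis Class

Ahuja and Mansouri show that every finite class has a sufficient training length, and note that it may be large. We show that it can be Ackermannian for standard networks with five possible weight values.

**Theorem 3.** Let $\sigma$ be softplus, SiLU or GELU. There is an absolute constant $C$ such that the following holds for every $d\ge1$. Let $\mathcal X$ consist of $2d+3$ one-hot vectors. Let $\mathcal H$ consist of the networks

$$h_0=0,\qquad h_t=\sigma(\Lambda h_{t-1}+Bx_t),\qquad y_t=Ah_t\in\mathbb R,$$

of width at most $Cd$ with all weights in $\{0,\pm\frac12,\pm1\}$. Then $T^\star(\mathcal H)>F_d(1)$.

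The proof simulates a machine with counters $\nu,a_0,\dots,a_d,b_0,\dots,b_{d-1}$. Its letters are listed below, with $0\le i<d$. A letter is *legal* if the counters that guard it are positive.

| Letter | Guards | Effect |
|---|---|---|
| start | none | set all counters to $0$ |
| charge | none | increment $\nu$; set all other counters to $0$ |
| pay | $\nu$ | decrement $\nu$; increment $a_0$ |
| save$_i$ | $\nu,a_i$ | decrement $\nu$ and $a_i$; increment $b_i$ |
| carry$_i$ | $a_i$ | copy $b_i$ to $\nu$; increment $a_{i+1}$; set $a_0,\dots,a_i$ and all $b_j$ to $0$ |

A word is *live* if it contains start and every letter after its last start is legal. It is *accepted* if it is live and ends with $a_d>0$ and $\nu>0$.

**Lemma 3.** Some word is accepted, and every accepted word has more than $F_d(1)$ letters.

*Proof.* Put $b_d=0$, $\bar a_i=a_i+b_i$ and $\bar\nu=\nu+\sum_ib_i$. The quantity

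$$\Psi=F_d^{\bar a_d}\circ\dots\circ F_0^{\bar a_0}(\bar\nu)$$

is nondecreasing in $\bar\nu$ and in each $\bar a_i$. It equals $0$ after start. The letters pay and save$_i$ preserve it, and charge raises it by at most one. Before a legal carry$_i$ with $b_i=\beta$, we have $\bar a_i\ge\beta+1$ and $\bar\nu\ge\beta$. At that point

$$\Psi\ \ge\ F_d^{a_d}\circ\dots\circ F_{i+1}^{a_{i+1}}\big(F_i^{\beta+1}(\beta)\big)=F_d^{a_d}\circ\dots\circ F_{i+1}^{a_{i+1}+1}(\beta),$$

and the right side is the value of $\Psi$ afterwards. Acceptance requires $\Psi\ge F_d(1)$, which proves the length bound.

For existence, suppose that $\nu=F_i(x)$ and that $a_0,\dots,a_{i-1}$ and all $b_j$ are zero. We claim that some legal word increments $a_i$, leaves $\nu=x$, and returns the other counters to their original values. For $i=0$, use pay. For $i+1$, apply the claim for $i$ a total of $x+1$ times, which gives $a_i=x+1$ and $\nu=x$. Then apply save$_i$ $x$ times and carry$_i$ once. Finally, start, followed by $F_d(1)$ charges and the word for $i=d$ and $x=1$, is accepted. ∎

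*Proof of Theorem 3.*

**Step 1: a substitute for multiplication.** All three activations satisfy $\sigma(z)-\sigma(-z)=z$. Write $\varsigma$ for the sigmoid. The second derivatives of softplus, SiLU and GELU are, respectively,

$$\varsigma(1-\varsigma),\qquad \varsigma(1-\varsigma)\big(2-z\tanh\tfrac z2\big),\qquad (2\pi)^{-1/2}e^{-z^2/2}(2-z^2).$$

Each takes values in $(0,1)$ on $[-1,1]$. Define

$$P(u,v)=\sigma(u+v)-\sigma(u)-\sigma(v)+\sigma(0)=\int_0^u\!\!\int_0^v\sigma''(a+b)\,db\,da .$$

Then $P(u,0)=P(0,v)=0$ for all real $u,v$, and $0<P(u,v)<uv$ for $u,v\in(0,\frac12]$. Put $\varphi(u)=P(u,\frac12)$. The numbers $e_j=\varphi^j(\frac12)$ are positive and strictly decreasing.

For a set $J$ of letters, let $\chi_J(x)=\frac12\sum_{a\in J}x_a$. Then $P(u,\chi_J(x))$ equals $\varphi(u)$ if the letter $x$ is in $J$, and $0$ otherwise.

**Step 2: counters.** We store a counter value $c$ in two registers $(u,v)=(e_{j+c},e_j)$, where $j$ is arbitrary. The difference $D=v-u\in[0,\frac12)$ is positive exactly when $c>0$. The operations are as follows.

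- To keep the value, or copy it to another counter, write $(\varphi(u),\varphi(v))$.
- To increment, write $(\varphi^2(u),\varphi(v))$.
- To decrement, write $(\varphi(u),\varphi^2(v))$.
- To reset, write $(\frac12,\frac12)$.

Thus each new register is a sum of terms $P(w,\chi_J(x))$ and one term $\chi_{J'}(x)$. Here $w$ is an old register or its image under $\varphi$.

**Step 3: guards.** For $l=1,2$, let $J(l,c)$ be the set of letters whose $l$-th guard is the counter $c$. Let $J(l)$ be the set of letters, other than start, with fewer than $l$ guards. Introduce one more register $p$, and set

$$\gamma_l=\sum_cP\big(D_c,\chi_{J(l,c)}\big)+\chi_{J(l)},\qquad p_{\rm new}=P\big(p,P(\gamma_1,\gamma_2)\big)+\chi_{\{\text{start}\}}.$$

Initially all registers are zero. The letter start sets $p=\frac12$ and resets every counter, whatever the old registers contain. On any other letter, $p=0$ stays zero, and a positive $p$ stays positive exactly when the letter is legal.

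By induction, after a live word we have $p\in(0,\frac12]$ and the registers store the correct counters. After any other word, $p=0$. Hence $O=P(p,P(D_\nu,D_{a_d}))$ is nonzero exactly after accepted words.

**Step 4: wiring.** Call a map a *layer* if each output is a sum of terms, each of which is a linear form or $P$ applied to two linear forms. A layer maps $0$ to $0$. It can be written as $W\sigma(U\,\cdot)$ with at most four neurons per term, where each neuron feeds a single output with weight $\pm1$.

Let $z$ be the vector of registers. One update is a composition $G_3G_2G_1(z,x)$ of three layers, each of which also passes on the values needed later.

- $G_1$ computes $\gamma_1$, $\gamma_2$, and $\varphi(w)=P(w,\chi_{\mathcal X})$ for every counter register $w$.
- $G_2$ computes the new counter registers and $P(\gamma_1,\gamma_2)$.
- $G_3$ computes $p_{\rm new}$.

Likewise $O=G_5G_4(z)$. These five layers have $O(d)$ terms in total, and all entries of their matrices $U_l$ lie in $\{0,\pm\frac12,\pm1\}$.

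Give each layer its own group of neurons $h^l$, and put $z_t=W_3h_t^3$. At time $t$, group 1 reads $(z_{t-1},x_t)$ and group 4 reads $z_{t-1}$. Each group $l\in\{2,3,5\}$ reads $W_{l-1}h^{l-1}_{t-1}$. The output is $W_5h^5_t$. Each column of $W_l$ has a single nonzero entry $\pm1$, so all resulting weights lie in the required set.

We obtain $z_0=z_1=z_2=0$, $y_1=0$, and

$$z_{t+2}=G_3G_2G_1(z_{t-1},x_t),\qquad y_{t+2}=O(z_t).$$

So the network runs three interleaved copies of the machine. The first four outputs are zero, and $y_{t+4}\ne0$ exactly when the word $\dots x_{t-6}\,x_{t-3}\,x_t$ is accepted. By Lemma 3, the network differs from the one with $A=0$, but on no sequence of length at most $F_d(1)$. ∎

### 5.2 Infinite Hypothesis Class

A *smooth circuit* on $\mathbb R^K$ is a list of real analytic functions $u_1,\dots,u_r$, called gates. The first $K$ gates are the coordinates. Every later gate satisfies

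$$du_j=\sum_{i<j}Q_{ji}(u_1,\dots,u_j)\,du_i,$$

where the $Q_{ji}$ are real polynomials of degree at most $3$. Circuits can be composed or joined by concatenating their lists, and can be padded with constant gates.

Each of the following operations takes $O(1)$ gates:

- an affine combination of any number of earlier gates, or a product of two;
- exp, sigmoid, tanh, softplus, SiLU or GELU;
- the reciprocal or inverse square root of a gate that is everywhere positive.

For example, $u=\tanh v$ satisfies $du=(1-u^2)\,dv$, and $u=v^{-1/2}$ satisfies $du=-\frac12u^3\,dv$. For softplus and the Gaussian distribution function, the derivative is first computed as an earlier gate.

**Assumption 4.** Every model has dimension at most $k$. For each token $x$, all coordinates of $h\mapsto\Gamma(h,x)$ and $h\mapsto\omega(\Gamma(h,x),x)$ are gates of one smooth circuit with at most $S$ gates. The coefficients and the initial state are arbitrary.

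**RNNs.** Vanilla RNNs with any of the activations above, GRUs and LSTMs satisfy Assumption 4 with $S=O(k+m)$. Stacking layers, or adding softmax or layer normalization with a positive stabilizer, keeps $S$ proportional to the number of neurons.

**Multiblock SSMs.** These also satisfy Assumption 4 when their position-wise maps use the gates above. The Jacobian of $\Gamma(\cdot,x)$ is block triangular, with the state matrices $\Lambda$ on its diagonal. It is therefore invertible whenever those matrices are. This includes the input-dependent exponential gates of Mamba (Gu and Dao, 2023), if its short convolution is omitted.

**Theorem 4 (main theorem).** Let $\mathcal H$ satisfy Assumption 4, over any token set.

- (a) $T^\star(\mathcal H)\le F_{2k+4}(8S^2)$.
- (b) If every map $\Gamma(\cdot,x)$ has an everywhere invertible Jacobian, then $T^\star(\mathcal H)\le\exp_{10k}(8S^2)$.

Under Assumption 1, every risk minimizer trained with at least this length generalizes exactly.

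We need two lemmas. Fix a circuit on $\mathbb R^K$, and let $f_1,\dots,f_c$ be polynomials of degree at most $\beta$ in its gates. A *cell* of codimension $c$ and degree at most $\beta$ is a connected component of

$$\{s:\ f_1(s)=\dots=f_c(s)=0,\ \ df_1,\dots,df_c\text{ are independent at }s\}.$$

A cell is a connected analytic manifold of dimension $K-c$. The only cell of codimension $0$ is $\mathbb R^K$.

**Lemma 4.** Consider a circuit with $r$ gates, and let $8\le r\le\beta$ and $\beta'=\beta^{12r}$. Let $M$ be a cell of codimension $c$ and degree at most $\beta$. Let $g$ be a gate that is not identically zero on $M$. Then $M\cap\{g=0\}$ is covered by at most $4^{\beta'}$ cells of codimension $c+1$ and degree at most $\beta'$, over the same circuit.

The proof is in Appendix A.2. The next lemma is a standard bound on controlled sequences (see Figueira et al., 2011).

**Lemma 5.** Let $v_0>\dots>v_{L-1}$ be lexicographically decreasing in $\mathbb N^d$, with all entries of $v_t$ at most $F_3^t(x)$. Then $F_3^L(x)\le F_{d+3}(x)$.

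*Proof.* If $d=0$, then $L\le1$ and the claim holds. Otherwise, the first coordinate splits the sequence into at most $x+1$ blocks on which it is constant. Consider a block of length $l$ that starts at index $t$, and put $y=F_3^t(x)$. By induction, $F_3^l(y)\le F_{d+2}(y)$. Composing over the blocks gives $F_3^L(x)\le F_{d+2}^{x+1}(x)=F_{d+3}(x)$. ∎

*Proof of Theorem 4.* Fix two models with $N=\tau(f,\tilde f)\ge1$. Their joint dimension $K$ is at most $2k$ and at most $2S$.

**Step 1: a descending chain.** Given a word $w$ and an output coordinate, start the two models from a joint state $s$ and take the difference of their outputs after reading $w$. Let $\mathcal G_t$ be the set of these functions of $s$, over all words with $1\le|w|\le t$. Each is a gate of a circuit with at most $2St+1$ gates besides the coordinates.

Let $V_t\subseteq\mathbb R^K$ be the common zero set of $\mathcal G_t$, with $V_0=\mathbb R^K$. Then

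$$V_{t+1}=V_1\cap\bigcap_{x\in\mathcal X}\Gamma_x^{-1}(V_t). \tag{3}$$

So $V_t=V_{t+1}$ implies that the chain is constant from $t$ onward. The initial joint state lies in $V_{N-1}\setminus V_N$. Therefore $V_0\supsetneq V_1\supsetneq\dots\supsetneq V_N$.

**Step 2: covering the chain by cells.** We construct finite families $\mathcal M_t$ of cells whose union is $V_t$, starting with $\mathcal M_0=\{\mathbb R^K\}$. Each cell carries its own circuit.

To obtain $\mathcal M_{t+1}$ from $\mathcal M_t$, repeat the following while some cell $M$ is not contained in $V_{t+1}$. Choose $g\in\mathcal G_{t+1}$ that is not identically zero on $M$. Join the circuit of $g$ to that of $M$, and replace $M$ by the cells that Lemma 4 provides. The family still covers $V_{t+1}$. Each replacement raises the codimension, so the process ends, and the union is then exactly $V_{t+1}$.

The cells made up to stage $t\ge1$ form a tree in which depth equals codimension. Each cell involves at most $K$ functions from $\mathcal G_t$, however many tokens there are. Its circuit therefore has at most

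$$K+K(2St+1)\le r:=8S^2t$$

gates. By Lemma 4 and induction on $c$, a cell of codimension $c$ has degree at most $r^{(12r)^c}$. Since $K\le r$, every node has at most $4^{r^{(12r)^r}}$ children. Hence

$$|\mathcal M_t|\le4^{\,r\cdot r^{(12r)^r}}\le\exp_4(8S^2t). \tag{4}$$

For the last inequality, take base-two logarithms three times. The result is at most $(r+1)\log_2(12r)$, which is at most $2^r$ for $r\ge8$.

**Step 3: proof of (a).** Let $v_t\in\mathbb N^{K+1}$ count the cells of $\mathcal M_t$ of codimension $0,1,\dots,K$. For $t<N$, some cell of $\mathcal M_t$ is not contained in $V_{t+1}$. Let $c_t$ be the least codimension of such a cell.

In passing to $\mathcal M_{t+1}$, a cell of codimension $c_t$ is removed and every new cell has larger codimension. Thus $v_0>\dots>v_N$ lexicographically.

Put $x=8S^2$. For $t\ge1$ we have $xt\le F_3^{t-1}(x)$, so (4) gives $|\mathcal M_t|\le F_3^t(x)$. This also holds for $t=0$. Lemma 5 now yields

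$$N\le F_3^{N+1}(x)\le F_{K+4}(x)\le F_{2k+4}(8S^2).$$

**Step 4: proof of (b).** We first show that $c_{t-1}\le c_t$ for $1\le t<N$. Take a cell $M\in\mathcal M_t$ of codimension $c_t$ that is not contained in $V_{t+1}$. Since $M\subseteq V_t\subseteq V_1$, equation (3) gives a token $x$ with

$$\Gamma_x(M)\subseteq V_{t-1}\qquad\text{and}\qquad\Gamma_x(M)\not\subseteq V_t.$$

The set $V_t$ is closed and $\Gamma_x$ is a local diffeomorphism. So $V_{t-1}\setminus V_t$ contains a manifold of codimension $c_t$. This manifold is covered by the finitely many cells of $\mathcal M_{t-1}$ that are not contained in $V_t$. One of them must have codimension at most $c_t$, so $c_{t-1}\le c_t$.

The indices $0,\dots,N-1$ therefore split into at most $K+1$ intervals on which $c_t$ is constant. Within an interval, the number of cells of codimension $c_t$ falls at every step. Hence an interval that starts at $t$ has length at most $|\mathcal M_t|$.

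The first interval has length one. By (4), each later interval takes $y=8S^2t$ to at most $y+y\exp_4(y)\le\exp_5(y)$. Thus $N\le\exp_{5K}(8S^2)$.

The last statement of the theorem follows from Lemma 1. ∎

**Corollary 1.** Consider vanilla RNNs of width at most $k$ with scalar output, real weights, and softplus, SiLU or GELU activations. For large $k$, their optimal training length, in the worst case over vocabularies, satisfies

$$F_{\Omega(k)}(1)\ \le\ T^\star\ \le\ F_{2k+4}\big(O(k^2)\big).$$

So it has a computable bound but no primitive recursive bound. In contrast, multiblock SSMs as in Theorem 4(b) have a primitive recursive bound.

**Comparison with the Lipschitz guarantee.** The general theorem of Ahuja and Mansouri allows any input distribution. In return, its threshold is not explicit and may depend on the distribution, the labeling function and the target error. For the models of Assumption 4, and under Assumption 1, Theorem 4 gives zero error with ordinary risk minimization and one explicit threshold. It needs neither bounded weights nor contraction.

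**Testing equivalence.** Take a finite vocabulary, rational weights, and sigmoid, tanh, softplus or SiLU activations. Theorem 4 reduces equivalence to a computable finite list of identities between constants built from exp and log. These are decidable if Schanuel's conjecture holds (Macintyre and Wilkie, 1996).

The same reduction compares an RNN language model with a weighted automaton: store the running probability of the string in one extra state coordinate. This gives a conditional answer to the question of Marzouk and de la Higuera (2020). The length bounds themselves are unconditional.

## 6. Discussion and limitations

Our guarantees assume realizability, exact arithmetic and exact minimization of the population risk. They concern all minimizers, and do not describe which one gradient descent selects. The outputs that separate the two networks in Theorem 3 are extremely small, so that theorem is about exact generalization and does not carry over to finite precision. Theorem 4 does not cover softmax attention over an unbounded context, which has no state of fixed dimension. The example in Section 3 shows that it fails if ReLU or sine gates are allowed.

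Two questions remain open.

- **Question 1.** Theorem 3 uses the identity $\sigma(z)-\sigma(-z)=z$. Do sigmoid and tanh RNNs admit an elementary training length? For sigmoid RNNs we have only an exponential lower bound.
- **Question 2.** Is the tower in Theorem 4(b) necessary for deep SSMs?

## Appendix A. Proofs

### A.1 Proof of Lemma 2

Restrict to a generic line through the origin. This reduces to $n=1$, with the $b_j$ still nonzero and the pairs still distinct up to sign. Using $\sigma(-z)=1-\sigma(z)$, we may assume that all $b_j>0$.

A linear relation extends to complex $x$ by analytic continuation. Suppose it involves some sigmoid, and among those involved choose one with the largest $b_j$. This term has a pole at $(-c_j+\pi\sqrt{-1})/b_j$. A term with smaller slope has no pole this close to the real axis. A term with the same slope has its poles at a different real part. So the pole cannot cancel, which is a contradiction. Only the constant term remains, and its coefficient must be zero. ∎

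### A.2 Proof of Lemma 4

We use two published results.

**Fact A (Gabrielov, 1999, Theorem 3).** Let $\xi$ be a vector field on $\mathbb C^r$ with polynomial coefficients of degree at most $q\ge1$, and let $\xi(z)\ne0$. Let $Q$ be a polynomial of degree at most $p$, where $p\ge r-1$, that is not identically zero on the trajectory of $\xi$ through $z$. Then $Q$ vanishes at $z$ along this trajectory to order at most

$$2^{2r-1}\sum_{i=1}^r\big(p+(i-1)(q-1)\big)^{2r}.$$

**Fact B (Khovanskii, 1991; Gabrielov and Vorobjov, 2004, Corollary 3.3).** Let $u_1,\dots,u_r$ be analytic on $\mathbb R^n$. Suppose each $\partial u_j/\partial s_i$ is a polynomial of degree at most $\alpha$ in $s,u_1,\dots,u_j$. Then the common zero set of finitely many polynomials of degree at most $\gamma$ in $s,u_1,\dots,u_r$ has at most

$$2^{r(r-1)/2+1}\,\gamma\,(\alpha+2\gamma-1)^{n-1}\big((2n-1)(\alpha+\gamma)-2n+2\big)^r$$

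connected components.

The argument below, which differentiates until a regular equation appears, follows the stratification method of Gabrielov and Vorobjov (1995).

If $c=K$, then $M$ is a point and $M\cap\{g=0\}$ is empty. So let $c<K$. By induction on $j$, each $\partial u_j/\partial s_i$ is a polynomial of degree at most $3r$ in $u_1,\dots,u_j$.

**Tangent vector fields.** For a set $I$ of $c+1$ coordinates, define the vector field

$$D_Iv=\det\frac{\partial(f_1,\dots,f_c,v)}{\partial s_I}.$$

There are at most $2^r$ of these. Each annihilates $f_1,\dots,f_c$, so it is tangent to $M$. They also span the tangent space at each point of $M$. To see this, choose $c$ coordinates $I_0$ on which the Jacobian minor of $f_1,\dots,f_c$ is nonzero at that point. The $K-c$ fields $D_{I_0\cup\{i\}}$ with $i\notin I_0$ are then independent there.

Each $D_Iu_j$ is a polynomial in the gates of degree at most $4\beta r\le\beta^3$. These polynomials define a vector field $\xi_I$ on $\mathbb R^r$ with $D_I(Q\circ u)=(\xi_IQ)\circ u$ for every polynomial $Q$. In particular, applying $D_I$ raises the degree by at most $\beta^3$.

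**Order of vanishing.** Let $z\in M$ with $g(z)=0$. Since $M$ is connected and analytic, $g|_M$ has a finite order $\mu\ge1$ at $z$. Choose a tangent vector on which its leading Taylor term is nonzero, and write this vector as $\sum_Ia_ID_I(z)$ with constants $a_I$. Along the trajectory of $D=\sum_Ia_ID_I$ through $z$, the function $g$ vanishes to order exactly $\mu$.

The map $u$ sends this trajectory to a trajectory of $\sum_Ia_I\xi_I$. That field is nonzero at $u(z)$, because the gates include the coordinates. Fact A with $p=q=\beta^3$ gives

$$\mu\le r(2r\beta^3)^{2r}\le\beta^{11r}.$$

**A regular equation.** Since $D^\mu g(z)\neq0$, some product of $\mu$ fields $D_I$ applied to $g$ is nonzero at $z$. Take a shortest product with this property. It is nonempty because $g(z)=0$, so we can write it as $D_IW$.

Put $f_{c+1}=Wg$. By minimality, $f_{c+1}(z)=0$. Also $D_If_{c+1}(z)\ne0$, so $df_1,\dots,df_{c+1}$ are independent at $z$. Thus $z$ lies in a cell of codimension $c+1$ defined by $f_1,\dots,f_{c+1}$. The degree of $f_{c+1}$ is at most $\mu\beta^3\le\beta'$.

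**Counting.** The product $W$ has length less than $\beta^{11r}$. So there are at most $2^{r\beta^{11r}}\le2^{\beta'}$ choices of $W$.

Fix one, and let $J$ be the sum of the squares of the maximal minors of the Jacobian of $f_1,\dots,f_{c+1}$. The corresponding cells are in bijection with the connected components of

$$\{(s,w)\in\mathbb R^{K+1}:\ f_1=\dots=f_{c+1}=0,\ \ wJ=1\}.$$

These equations have degree at most $4r\beta'+1\le\beta'^2$. Apply Fact B with $n=K+1\le r+1$, $\alpha=3r$ and $\gamma=\beta'^2$. The number of components is at most

$$2^{r^2}\gamma^{4r+1}\le2^{121\beta^3}\le2^{\beta'}.$$

In total, at most $4^{\beta'}$ cells cover $M\cap\{g=0\}$. ∎
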